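# The Iteration Complexity of Rounding by Probe Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse non-Gaussian component analysis (SNGCA), proposed in [9], projects a batch of random probe vectors onto a symmetric convex set, fits a rounding ellipsoid to the projections and uses it to draw the next batch. This article determines how many such iterations are needed. Let the set have aspect ratio $\kappa$ in $\mathbb R^d$ and let each batch contain $J$ distant probes, where $d\le J\le e^d$ and $d^2\le\kappa\le J^d$. Up to absolute constants, the number of iterations necessary and sufficient for an $O(d)$-rounding is
$$\min\Big\{\Big(\frac{d}{\log J}\Big)^{1/3}(\log\kappa)^{2/3},\ \Big(\frac{d\log\kappa}{\log J}\Big)^{1/2}\Big\}.$$
This also gives the parallel complexity of rounding from a linear optimization or separation oracle. For recovering an $m$-dimensional target subspace, $m$ takes the place of $d$. If the ellipsoid also defines the norm of the projection, then $O(\log\log\kappa)$ iterations suffice.

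*Keywords:* convex projection, rounding ellipsoid, structural adaptation, dimension reduction, parallel oracle complexity

*Mathematical Subject Classification:* 62H25, 52A27, 68Q25, 90C25

## 1 Introduction

Methods for high dimensional data often have to extract a few directions from a convex set that is known only implicitly. Each point of the set costs one convex program. Many programs can be solved side by side, but a program whose input depends on earlier solutions has to wait for them. The number of successive batches is therefore a basic measure of cost.

Non-Gaussian component analysis [3] looks for a low dimensional subspace carrying the non-Gaussian part of a distribution. The SNGCA method of Diederichs, Juditsky, Spokoiny and Schütte [9] builds a convex set close to this subspace, projects *probe vectors* onto it and computes a rounding ellipsoid of the projections. The ellipsoid then guides the next probes, a step called *structural adaptation*. The experiments in [9] use $O(d)$ probes per iteration and at most $3\log d$ iterations. The error bound there assumes that the projections already cover every direction of the target. The sequel [8] regards the choice of probes as a weak point and avoids it by a semidefinite program.

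We ask how many iterations are needed until the ellipsoid describes the whole set, including the parts that no probe has reached. For distant probes we give upper and lower bounds that agree up to absolute constants. When the batch size and the aspect ratio are polynomial in $d$, the answer is $(d\log d)^{1/3}$.

Projecting a distant point amounts to maximizing a linear function, so the question is also one about oracle algorithms. The ellipsoid method gives an $O(d)$-rounding of a symmetric body in $O(d^2\log\kappa)$ successive separation queries [11], [6, Theorem 8]. Barycentric spanners give one in $O(d^2\log d)$ linear optimizations [2]. Recent work on isotropic rounding also counts the total number of queries [15]. We know of no published method that rounds in $o(d)$ batches. Minimizing a convex function to inverse polynomial accuracy needs $\sqrt d$ batches, up to logarithms [5]. Our upper bound shows that rounding a symmetric body is strictly easier.

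Several ingredients come from earlier work. Rank-one updates are standard in rounding [17], and the threshold rule with its determinant count is used for data streams in [19]. Gaussian probes with the inverse design matrix as covariance appear in Thompson sampling [1]. Reusing one Gaussian batch for nearby Gaussian laws is an idea of [5]. The lower bound adapts the layered constructions of Nemirovski [16] and of Karp, Upfal and Wigderson [12]; the latter concerns the analogous problem of finding a matroid basis (see also [13]). The main new step is Lemma 2. It shows that a batch which changes the ellipsoid in *few* directions must reduce the Gaussian width of the set by a *large* amount.

Section 2 states the problem and the results. Section 3 describes the procedures. Proofs and pseudocode are collected in the appendix.

## 2 Rounding by Probe Vectors

### 2.1 The setup

Let $|x|$ be the Euclidean norm, $\mathcal B$ its unit ball and $g$ a standard normal vector in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants. For a positive definite matrix $M$ put
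$$|x|_M=(x^\top M^{-1}x)^{1/2},\qquad \mathcal E(M)=\{x:|x|_M\le1\}.$$
Throughout, $K=-K$ is a compact convex subset of $\kappa\mathcal B$ with support function $h_K(u)=\max_{x\in K}u^\top x$. An ellipsoid $\mathcal E$ is an *$\alpha$-rounding* of $K$ if $\mathcal E\subseteq K\subseteq\alpha\mathcal E$.

A *distant probe* is a unit vector $\xi$. Its answer is the convex projection
$$\beta(\xi)=\operatorname*{arg\,min}_{x\in K}|t\xi-x|,\qquad t\ge50\,d\kappa^2. \tag{1}$$
The limit $t=\infty$ is allowed and gives a maximizer of $\xi^\top x$. In one *iteration*, a procedure chooses $J$ probes using all earlier answers and then receives their answers. It has no other access to $K$.

Since $\beta(\xi)$ maximizes $\xi^\top x-|x|^2/(2t)$, we have
$$\beta(\xi)\in K,\qquad \xi^\top\beta(\xi)\ge(1-\zeta)h_K(\xi)-\zeta,\qquad\zeta=\frac1{100d}. \tag{2}$$
Theorems 1 and 2 hold for any measurable map $\beta$ satisfying (2). We write $\beta(z)=\beta(z/|z|)$ for $z\neq0$.

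Let $\mathcal I$ be an unknown *target subspace* of known dimension $m$, with projector $\Pi^*$. We assume that the residual set $Q=(I-\Pi^*)K$ satisfies
$$Q\subseteq\mathcal B,\qquad \mathbb E\,h_Q(g)\le\sqrt{m+\log J}. \tag{3}$$
For $m=d$ this is no restriction.

Condition (3) also holds in SNGCA. There the data have density $\phi_{0,\Sigma}(x)q(\Pi^*x)$, with $\phi_{0,\Sigma}$ a normal density. Given test functions $\psi_1,\dots,\psi_L$, let $\hat\gamma_l$ and $\hat\eta_l$ be the sample means of $X\psi_l(X)$ and $\nabla\psi_l(X)$. The probes are projected onto
$$\hat K=\Big\{\sum_lc_l\hat\eta_l:\ \|c\|_1\le1,\ \sum_lc_l\hat\gamma_l=0\Big\}. \tag{4}$$
The residual of a point of $\hat K$ equals $\sum_lc_le_l$, where $e_l=(I-\Pi^*)(\hat\eta_l-\Sigma^{-1}\hat\gamma_l)$. If all $|e_l|\le\varrho$, the residual set has radius at most $\varrho$ and Gaussian width at most $\varrho\sqrt{2\log(2L)}$. Hence $K=\hat K/(2\varrho)$ satisfies (3) when $J^2\ge2L$. Multiplying the test functions by a small constant has the same effect as increasing $t$. We keep the test functions fixed, whereas [9] also resamples them.

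### 2.2 The number of iterations

**Distant probes.** The bounds are expressed through
$$\Phi(x,y)=\min\{x^{1/3}y^{2/3},\ x^{1/2}y^{1/2}\}.$$

**Theorem 1.** *Assume (3), $J\ge\max\{m,C\}$ and $\kappa\ge\max\{m,e^4\}$. Algorithm 1 of Section 3 performs*
$$T\le C\big[\log\log\kappa+\Phi(m/\log J,\ \log\kappa)\big]$$
*iterations and returns $M=I+\sum_{i=1}^nx_ix_i^\top$ with $x_i\in K$. With probability at least $1-T\exp(-J^{3/4}/8)$, we have $K\subseteq R\,\mathcal E(M)$ and $n\le\bar n$, where*
$$R=C\sqrt{1+m/\log J},\qquad \bar n=Cm\big[\log\log\kappa+\log(2+m/\log J)\big].$$

All proofs are deferred to Appendix A. The exponent $1/3$ comes from two budgets. An iteration that changes $M$ in $b$ directions uses up about $b$ out of roughly $m$ possible updates. It also lowers the logarithm of a Gaussian width by at least order $b^{-1/2}$, out of a total of $\log\kappa$. No choice of $b$ makes both budgets last long.

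**Recovering the set and the target subspace.** The matrix $M$ serves both purposes.

**Theorem 2.** *On the event of Theorem 1 the following hold.*

*1. If $m=d$, $\mathcal B\subseteq K$, $J\le e^d$ and $\kappa\le J^d$, then $\mathcal E(M/(n+1))$ is a $Cd$-rounding of $K$, and $T\le C\,\Phi(d/\log J,\log\kappa)$.*

*2. If $h_K(u)\ge r$ for every unit $u\in\mathcal I$, then the projector $\hat\Pi$ on $m$ principal eigenvectors of $M$ satisfies*
$$\|\hat\Pi-\Pi^*\|_F^2\le4\bar nR^2/r^2 .$$

Theorem 3 of [9] contains the factor $d^{3/2}$ and a hypothesis on the projections that were found. Part 2 has no factor depending on $d$, and its hypothesis concerns only $K$. The semidefinite program of [8] also gives a dimension-free bound, but it works with the explicit description (4).

**A lower bound.** No other choice of distant probes does better.

**Theorem 3.** *Let $d\ge2m$, $J\ge m$ and $1\le\alpha<\kappa$. Consider any randomized procedure with answers (1) and*
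$$1\le T\le c\,\min\big\{m,\ \Phi(m/\log J,\ \log(\kappa/\alpha))\big\}$$
*iterations.*

*1. For some $K$ with $\mathcal B\subseteq K\subseteq\kappa\mathcal B$, it returns an $\alpha$-rounding with probability at most $0.51$.*

*2. For some $m$-dimensional $\mathcal I$ and some $K$ with $\alpha m^{-1/2}\mathcal B\cap\mathcal I\subseteq K\subseteq\kappa\mathcal B\cap\mathcal I$, it achieves $\|\hat\Pi-\Pi^*\|_F^2<m/8$ with probability at most $0.51$.*

Let $T^*$ be the least number of iterations that yields the $Cd$-rounding of Theorem 2 with probability $2/3$ whenever $\mathcal B\subseteq K\subseteq\kappa\mathcal B$. Taking $m=\lfloor d/2\rfloor$ and $\alpha=Cd$ in Theorem 3 gives our main result.

**Corollary.** *If $d$ is large enough, $d\le J\le e^d$ and $d^2\le\kappa\le J^d$, then*
$$c\,\Phi(d/\log J,\log\kappa)\le T^*\le C\,\Phi(d/\log J,\log\kappa). \tag{5}$$

The bounds for the target subspace match in the same way. For example, let $m$ be large, $d\ge2m$, $m\le J\le e^m$, $m^3\le\kappa\le J^m$ and $r=\sqrt\kappa$. Then recovery takes order $\Phi(m/\log J,\log\kappa)$ iterations. For polynomial $J$ and $\kappa$, a budget of order $\log d$ iterations is thus ample when $m$ is fixed. It is insufficient when $m$ is a power of $d$, even without noise.

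The ratio $O(d)$ is the appropriate target, by the standard argument of [4]. Take a random unit vector $v$ and $s=c\sqrt{d/\log d}$. Polynomially many linear optimizations do not distinguish $\operatorname{conv}(\mathcal B\cup\{\pm sv\})$ from $\mathcal B\cap\{|v^\top x|\le1/s\}$, which rules out ratios below $s^2$.

**Separation oracles.** Let $\mathcal B\subseteq K\subseteq\kappa\mathcal B$ be given by a separation oracle. Rounding $K$ is equivalent to rounding its scaled polar $\kappa K^\circ$. Given a unit $\xi$, query simultaneously the $O(d\log\kappa)$ points $(1+\zeta)^j\xi$, $j\ge0$, of length at most $2\kappa$. Let $s\xi$ be the first one outside $K$ and let $a$ be the separating vector returned. Then $\kappa a/(s\,a^\top\xi)$ satisfies (2) for $\kappa K^\circ$. Conversely, one linear optimization over $K^\circ$ answers one separation query for $K$. Hence (5) also holds for batches of $CJd\log\kappa$ separation queries.

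**Adapting the norm.** The lower bound disappears if the probes have moderate length and the projection is taken in the norm $|\cdot|_M$ of the current ellipsoid. For the set (4), this is a conic program of the same size as before.

**Theorem 4.** *Let $\mathcal B\subseteq K\subseteq\kappa\mathcal B$, $\kappa\ge3$ and $J\ge Cd$. After $T=\lceil\log_2\log\kappa\rceil$ iterations, Algorithm 2 of Section 3 returns a $Cd$-rounding of $K$ with probability at least $1-Te^{-d}$.*

## 3 Algorithms

Sections 3.1–3.3 define Algorithm 1, and Section 3.4 defines Algorithm 2. Both start from $M=I$. The absolute constants $C_1,C_2,C_3\ge1$ are fixed in the proofs.

### 3.1 Computing the ellipsoid

An iteration has a threshold $\Lambda$. Draw $z_1,\dots,z_J$ independently from $\mathcal N(0,M^{-1})$ and obtain all answers $\beta(z_j)$. Then pass once through the answers. Whenever an answer $x$ has $|x|_M>\Lambda$ for the current $M$, replace $M$ by $M+xx^\top$. We call this an *update*.

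### 3.2 Structural adaptation

The probes have covariance $M^{-1}$, so they avoid the directions already found. This is opposite to drawing them from the estimated subspace, as in [9].

The iterations are grouped into phases $i=1,\dots,k$. Phase $i$ uses the threshold
$$\Lambda_i=e^{\lambda_i},\qquad\lambda_i=2^{-i}\log\kappa,$$
and $k$ is the last index with $\lambda_k\ge2$.

### 3.3 The stopping criterion

Set
$$p=\frac{\log J}{C_1},\qquad \ell=\log\big(2C_2\sqrt{1+m/p}\big),\qquad n_i=m\Big(4+\frac{2\ell}{\lambda_i}\Big).$$
Phase $i$ ends after
$$T_i=1+\big\lfloor2n_iJ^{-3/4}+4\,\Phi(n_i/p,\lambda_i)\big\rfloor \tag{6}$$
iterations.

### 3.4 Projection in the adapted norm

Suppose that $\mathcal E(M)$ is an $\alpha$-rounding; initially $\alpha=\kappa$. Draw $J$ independent points from $\mathcal N(0,(\alpha/d)M)$ and let $x_1,\dots,x_J$ be their projections onto $K$ in the norm $|\cdot|_M$. Then set
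$$M\leftarrow\frac12\Big(M+\frac1J\sum_jx_jx_j^\top\Big),\qquad\alpha\leftarrow C_3\sqrt{\alpha d}. \tag{7}$$

## 4 Conclusion

With distant probes and polynomial aspect ratio, the number of iterations of structural adaptation grows, up to a logarithmic factor, like the cube root of the dimension to be recovered. Gaussian probes and rank-one updates attain the optimal order. Adapting the norm of the projection reduces the count to $O(\log\log\kappa)$. We have not determined whether this last bound is optimal, nor the complexity for probes of arbitrary length in a fixed norm.

## A Proofs

### A.1 Proof of Theorem 1

Put $\delta=J^{-1/4}$. We take $J$ large enough that $p\ge1$, and write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. We use three standard facts about Gaussian vectors.

- A standard normal variable has $L_p$ norm at least $\sqrt p/2$. The length of a standard normal vector in $\mathbb R^m$ has $L_p$ norm at most $\sqrt{m+p}$.
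- If $f\ge0$ is $a$-Lipschitz, then $\|f(g)\|_p\le\mathbb Ef(g)+Ca\sqrt p$, by Gaussian concentration [18].
- If $f\ge0$ is convex and $z$ is centered Gaussian, then $\|f(z)\|_p$ is nondecreasing in the covariance of $z$, by Jensen's inequality.

Progress is measured by the width $w(M)$, which we compare with the level $W(\Lambda)$:
$$w(M)=\|h_K(z)\|_p\quad\text{for }z\sim\mathcal N(0,M^{-1}),\qquad W(\Lambda)=C_2\Lambda\sqrt{m+p}.$$
By the third fact, an update never increases $w$.

**Lemma 1.** *Let $M\succeq I$, $\Lambda\ge1$ and $z\sim\mathcal N(0,M^{-1})$. Then, with an absolute constant $C_0\ge1$,*
$$K\subseteq2p^{-1/2}w(M)\,\mathcal E(M),\qquad\|h_K(z)\|_{2p}\le C_0w(M). \tag{8}$$
*If $C_2$ is large enough in terms of $C_1$, then also*
$$\|h_{K\cap\Lambda\mathcal E(M)}(z)\|_p+\sqrt p\le W(\Lambda)/6. \tag{9}$$

*Proof.* Write $z=M^{-1/2}g$. For $x\in K$ we have $h_K(z)\ge|x^\top z|$, so $w(M)\ge|x|_M\sqrt p/2$. This is the inclusion in (8). It shows that $h_K(M^{-1/2}g)$ is $2p^{-1/2}w(M)$-Lipschitz in $g$, and concentration gives the rest of (8).

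Let $x\in K\cap\Lambda\mathcal E(M)$. By (3) and $M\succeq I$, we have $|\Pi^*x|_M\le\Lambda+1$. With $P$ the projector on $M^{-1/2}\mathcal I$, it follows that
$$x^\top z\le(\Lambda+1)|Pg|+h_Q(z).$$
Here $\||Pg|\|_p\le\sqrt{m+p}$. Since $h_Q$ is convex and $1$-Lipschitz, (3) gives
$$\|h_Q(z)\|_p\le\|h_Q(g)\|_p\le\sqrt{m+C_1p}+C\sqrt p .$$
This proves (9). ∎

Fix $C_1=8+16\log(4C_0)$, so that
$$(\sqrt\delta\,e^p)^{1/(2p)}=1/(4C_0). \tag{10}$$

**Lemma 2.** *Let $I\preceq M\preceq M'$, $\Lambda\ge1$ and $b=\operatorname{rank}(M'-M)$. Suppose that*
$$\mathbb P\big(|\beta(z)|_{M'}>\Lambda\big)\le\delta\qquad\text{for }z\sim\mathcal N(0,M^{-1}). \tag{11}$$
*If $w(M')>W(\Lambda)$, then $b\ge1$ and*
$$\log\frac{w(M)}{w(M')}\ge\frac18\max\Big\{\sqrt{\frac pb},\ \frac pb\Big\}.$$

*Proof.* Let $A=(M^{1/2}M'^{-1}M^{1/2})^{1/2}$. Then $0\prec A\preceq I$, and exactly $b$ eigenvalues of $A$ differ from $1$. For $0<\tau\le1$ define
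$$z=M^{-1/2}g,\qquad z'=M^{-1/2}Ag,\qquad z_\tau=(1-\tau)z+\tau z'.$$
The vector $z'$ has covariance $M'^{-1}$. The covariance of $z_\tau$ lies between $M'^{-1}$ and $M^{-1}$. Let $s_1,\dots,s_b\in[1-\tau,1]$ be the eigenvalues of $(1-\tau)I+\tau A$ that differ from $1$.

We choose $\tau$ so that the event $F=\{|\beta(z_\tau)|_{M'}>\Lambda\}$ satisfies
$$\mathbb P(F)\le\sqrt\delta\,e^p. \tag{12}$$

If $b\ge p$, take $\tau=\frac14\sqrt{p/b}$. Under the law of $z$, the likelihood ratio of $z_\tau$ to $z$ has second moment
$$\prod_{i=1}^b\big(1-(1-s_i^2)^2\big)^{-1/2}\le(1-4\tau^2)^{-b/2}\le e^{4\tau^2b}=e^{p/4}.$$
Then (12) follows from (11) and the Cauchy–Schwarz inequality.

If $1\le b<p$, take $\tau=1-e^{-p/b}$. The likelihood ratio is at most $\prod_is_i^{-1}\le e^p$, and (12) follows again. If $b=0$, take $\tau=1$; then $z_\tau=z$. In all cases $\tau\ge1/(4\sqrt d)$.

Now put $x=\beta(z_\tau)$. Outside $F$ this point belongs to $K\cap\Lambda\mathcal E(M')$. By (2),
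$$(1-\zeta)h_K(z_\tau)-\zeta|z_\tau|\le x^\top z_\tau\le(1-\tau)h_K(z)+\tau h_{K\cap\Lambda\mathcal E(M')}(z')+\tau h_K(z')\mathbf 1_F .$$
We move $\zeta|z_\tau|$ to the right and take $L_p$ norms. Monotonicity in the covariance gives $\|h_K(z_\tau)\|_p\ge w(M')$. Hölder's inequality with (8), (10) and (12) gives $\|h_K(z')\mathbf 1_F\|_p\le w(M')/4$. Moreover, $\zeta\le\tau/25$ and $\zeta\||z_\tau|\|_p\le\zeta\sqrt{d+p}\le\tau\sqrt p$. Using (9) for $M'$, we obtain
$$(1-\tau/3)\,w(M')\le(1-\tau)\,w(M)+\tau W(\Lambda)/6 .$$
If $w(M')>W(\Lambda)$, this yields
$$w(M')\le\frac{1-\tau}{1-\tau/2}\,w(M)\le\sqrt{1-\tau}\;w(M).$$
The case $b=0$ is thereby excluded. Substituting the other two values of $\tau$ proves the claim. ∎

**Lemma 3.** *Let $M\succeq I$ and $K\subseteq R_0\,\mathcal E(M)$ with $R_0\ge1$. Starting from $M$, at most $2m\log R_0/\log\Lambda$ updates are possible with a threshold $\Lambda\ge e^2$.*

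*Proof.* Suppose that $x_1,\dots,x_n$ cause updates. Put $y_j=M^{-1/2}x_j$ and $Y=\sum_jy_jy_j^\top$. Each update multiplies the determinant by more than $\Lambda^2$. Each $y_j$ has length at most $R_0$ and lies within distance $1$ of $M^{-1/2}\mathcal I$.

Split $I+Y$ into blocks along this subspace and its orthogonal complement. Fischer's determinant inequality and the arithmetic–geometric mean inequality give
$$\Lambda^{2n}\le\det(I+Y)\le(1+nR_0^2/m)^m\,e^n\le R_0^{2m}e^{2n}.$$
Hence $n(\log\Lambda-1)\le m\log R_0$. ∎

Call an iteration *quiet* if it makes fewer than $\delta J/2=J^{3/4}/2$ updates.

**Lemma 4.** *Let an iteration lead from $M$ to $M'$. Given the past, the probability that it is quiet and that $M'$ violates (11) is at most $e^{-\delta J/8}$.*

*Proof.* Let $U_j$ indicate an update at the $j$-th answer, and let $\pi_j$ be its conditional probability given the earlier answers. The matrix only grows during the pass, while the law of the probes stays fixed. So if $M'$ violates (11), then every $\pi_j>\delta$. Successive conditioning gives
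$$\mathbb E\exp\sum_j\big[(1-e^{-1})\pi_j-U_j\big]\le1 .$$
On the event in question the exponent exceeds $(1/2-e^{-1})\delta J>\delta J/8$. Markov's inequality finishes the proof. ∎

We now prove the theorem. With probability at least $1-Te^{-\delta J/8}$, every quiet iteration satisfies (11). On this event we show by induction that $w\le W(\Lambda_i)$ at the end of phase $i$. For $i=0$ this follows from (9), because $\Lambda_0=\kappa$ and $K\subseteq\kappa\mathcal E(I)$.

At the start of phase $i$ we have $w\le W(\Lambda_{i-1})=\Lambda_iW(\Lambda_i)$. By (8), Lemma 3 applies with $\log R_0=2\lambda_i+\ell$. The phase therefore makes at most $n_i$ updates, and at most $2n_iJ^{-3/4}$ of its iterations are not quiet.

Suppose that $w>W(\Lambda_i)$ at the end of the phase, and hence throughout it. Let the quiet iterations change $M$ by matrices of ranks $b_1,\dots,b_S$. By Lemma 2 these ranks are positive, and
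$$\sum_s\frac{b_s}p\le\frac{n_i}p,\qquad\sum_s\sqrt{\frac p{b_s}}\le8\lambda_i,\qquad\sum_s\frac p{b_s}\le8\lambda_i .$$
Hölder's inequality for the first two sums gives $S\le(n_i/p)^{1/3}(8\lambda_i)^{2/3}$. The Cauchy–Schwarz inequality for the first and third gives $S\le(8\lambda_in_i/p)^{1/2}$. Thus $S\le4\Phi(n_i/p,\lambda_i)$, and the phase has fewer than $T_i$ iterations. This contradiction completes the induction.

Since $\Lambda_k<e^4$, (8) gives $K\subseteq R\,\mathcal E(M)$ at the end. Since $\sum_i1/\lambda_i\le1$ and $k\le C\log\log\kappa$,
$$n\le\sum_in_i\le m(4k+2\ell)\le\bar n .$$

It remains to sum (6). Write $x=m/p$ and $\lambda=\log\kappa$. There are three contributions besides the $k$ ones.

- For phases with $\lambda_i\ge\ell$ we have $n_i\le6m$. Their terms $\Phi(n_i/p,\lambda_i)$ are at most $\sqrt6\,2^{-i/2}\Phi(x,\lambda)$.
- For the other phases these terms are at most $(6x\ell\lambda_i)^{1/3}$, and they sum to at most $Cx^{1/3}\ell^{2/3}$. This is bounded by a constant if $x\le1$. If $x>1$, then $\ell\le C\min\{x,\lambda\}$ because $\kappa\ge m$, and the sum is at most $C\Phi(x,\lambda)$.
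- Since $m\le J$ and $\ell\le C\log J$,
$$\sum_in_iJ^{-3/4}\le m^{1/3}J^{-1/12}(4k+2\ell)\le Cx^{1/3}k\le C\big[k+\Phi(x,\lambda)\big].$$
The last step uses $k\le C\sqrt\lambda$ when $x>1$.

Together they give the bound on $T$. ∎

### A.2 Proof of Theorem 2

If $\mathcal B\subseteq K$, then for every $u$
$$u^\top Mu=|u|^2+\sum_i(u^\top x_i)^2\le(n+1)h_K(u)^2 .$$
Hence $\mathcal E(M/(n+1))$ is an $R\sqrt{n+1}$-rounding. Under the assumptions of part 1 we have $R^2\le Cd/\log J$ and $\log\log\kappa\le2\log d$, so $\bar n\le Cd\log d$. As $J\ge d$, the ratio is at most $Cd$. Finally, $d/\log J\ge1$ implies $\Phi(d/\log J,\log\kappa)\ge\sqrt{\log\kappa}$, which absorbs the term $\log\log\kappa$.

For part 2 put $Y=M-I$. If $r^2<2R^2$, the claim follows from $\|\hat\Pi-\Pi^*\|_F^2\le2m\le2\bar n$. Otherwise, every unit $u\in\mathcal I$ satisfies $r^2\le R^2(1+u^\top Yu)$, so the $m$-th largest eigenvalue of $Y$ is at least $r^2/(2R^2)$. Thus $\hat\Pi\preceq(2R^2/r^2)Y$. By (3), $\operatorname{Tr}[(I-\Pi^*)Y]\le n$, and therefore
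$$\|\hat\Pi-\Pi^*\|_F^2=2\operatorname{Tr}[(I-\Pi^*)\hat\Pi]\le4nR^2/r^2 .\qquad∎$$

### A.3 Proof of Theorem 3

We construct a random set made of $2T$ hidden layers, of which each iteration reveals at most one. By averaging, it suffices to consider deterministic procedures.

**The construction.** For small $c$ we have $2T\le m\le J$. Set
$$b=\Big\lfloor\frac m{2T}\Big\rfloor\ge\frac m{4T},\qquad y=\frac{T\log J}m,\qquad\varepsilon=120\max\{y,\sqrt y\},\qquad a_j=\kappa e^{-5\varepsilon j}.$$
The hypothesis on $T$ gives $12T\varepsilon\le\log(\kappa/\alpha)$. Consequently,
$$e^{-\varepsilon}a_{2T}>\alpha,\qquad e^{2\varepsilon}\le\kappa,\qquad\varepsilon\ge\sqrt{2/d}. \tag{13}$$

Fix mutually orthogonal subspaces $V_0^0,\dots,V_{2T}^0$, where $V_0^0$ has dimension $m-2Tb$ and the others have dimension $b$. Fix symmetric compact convex sets $Z_j^0$, for instance balls, with
$$e^{-\varepsilon}\mathcal B\cap V_j^0\subseteq Z_j^0\subseteq\mathcal B\cap V_j^0 .$$
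Let $O$ be a uniformly distributed orthogonal matrix. Put $V_j=OV_j^0$ and $Z_j=OZ_j^0$, and let $P_j$ be the projector on $V_j$. Define
$$K_i=\operatorname{conv}(\theta\mathcal B\cup a_0Z_0\cup\dots\cup a_iZ_i),\qquad K=K_{2T},\qquad\mathcal I=V_0\oplus\dots\oplus V_{2T},$$
with $\theta=1$ in part 1 and $\theta=0$ in part 2. Every unit $u\in\mathcal I$ has $|P_ju|\ge m^{-1/2}$ for some $j$. By (13), $K$ therefore satisfies the stated inclusions.

**One layer per iteration.** Consider the simulated run in which iteration $i$ is answered with $K_i$ in place of $K$. Let $\mathcal F_i$ be generated by the restriction of $O$ to $V_0^0\oplus\dots\oplus V_i^0$. A probe $\xi$ of iteration $i$ is $\mathcal F_{i-1}$-measurable.

Let $H$ be the orthogonal complement of $V_0\oplus\dots\oplus V_{i-1}$, and let $\xi_H$ be the component of $\xi$ in $H$. Put $\sigma=|\xi_H|\sqrt{b/\dim H}$. Given $\mathcal F_{i-1}$, each $V_j$ with $j\ge i$ is a uniform $b$-dimensional subspace of $H$. We claim that with high probability
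$$e^{-\varepsilon}\sigma\le|P_j\xi|\le e^\varepsilon\sigma. \tag{14}$$
This is trivial if $\sigma=0$. Otherwise, by [7, Lemma 2.2], the ratio $|P_j\xi|^2/\sigma^2$ falls below $s<1$, or exceeds $s>1$, with probability at most $\exp\{b(1-s+\log s)/2\}$. Taking $s=e^{\pm2\varepsilon}$, we see that (14) fails with probability at most
$$2\exp\big(-b\min\{\varepsilon,\varepsilon^2\}/3\big)\le2J^{-10}.$$
There are at most $2T^2J$ pairs of a probe and an index $j\ge i$. So (14) holds for all of them with probability at least $1-J^{-7}\ge0.99$.

On this event all simulated answers are correct for $K$. To see it, put
$$\mu=\max\{\sigma,|P_0\xi|,\dots,|P_{i-1}\xi|\}.$$
Then $1=|\xi|^2\le(i+d)\mu^2\le2d\mu^2$. Let $t$ be finite, let $x$ be the projection of $t\xi$ onto $K_i$, and put $\nu=\xi-x/t$. The optimality condition is $\nu^\top x=h_{K_i}(\nu)$. By (13),
$$|\nu-\xi|\le\frac\kappa t\le\frac1{d\kappa}\le\varepsilon e^{-2\varepsilon}\mu .$$
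Together with (14), this gives
$$\max_{j>i}|P_j\nu|\le e^{2\varepsilon}\mu,\qquad\max_{j\le i}|P_j\nu|\ge e^{-2\varepsilon}\mu .$$
For $j>i$ it follows that
$$h_{a_jZ_j}(\nu)\le a_{i+1}e^{2\varepsilon}\mu=a_ie^{-3\varepsilon}\mu\le h_{K_i}(\nu).$$
Hence $\nu^\top x=h_K(\nu)$, and $x$ is also the projection onto $K$. Letting $t\to\infty$ covers linear optimization. The true and simulated runs thus agree with probability at least $0.99$.

**The remaining layers.** Since $d\ge2m$, there is an orthogonal map $G$ that fixes $V_0^0,\dots,V_T^0$ pointwise and sends $V_{T+1}^0,\dots,V_{2T}^0$ into the orthogonal complement of all the $V_j^0$. Build $K'$ and $\mathcal I'$ from $OG$. This matrix has the same law as $O$ and leads to the same simulated output.

No output succeeds for both sets. In part 1, a unit $u\in V_{2T}$ has $h_K(u)>\alpha$ and $h_{K'}(u)=1$, so $\mathcal E\subseteq K'$ excludes $K\subseteq\alpha\mathcal E$. In part 2, the projectors on $\mathcal I$ and $\mathcal I'$ are at squared Frobenius distance $2Tb\ge m/2$. The simulated run therefore succeeds with probability at most $1/2$, and the true run with probability at most $0.51$. ∎

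The sets in part 2 can be given the algebraic form (4). Indeed, by [10], a $b$-dimensional Euclidean space embeds with distortion $1+\varepsilon$ into an $\ell_1$ space of dimension polynomial in $b$ and $1+1/\varepsilon$. Each $Z_j^0$ may thus be a linear image of a section of an $\ell_1$ ball, and then so is $K$. The constraints fit into vectors $\hat\gamma_l\in\mathbb R^d$ once $d$ exceeds a fixed power of $m$.

### A.4 Proof of Theorem 4

Consider one iteration in coordinates in which $M=I$, so that $\mathcal B\subseteq K\subseteq\alpha\mathcal B$. Put $t=\sqrt{\alpha/d}$. Let $x(g)$ be the Euclidean projection of $tg$ onto $K$, and let $\nu(g)=tg-x(g)$. Then
$$h_K(\nu(g))=\nu(g)^\top x(g)\le t^2|g|^2/4. \tag{15}$$

Fix a unit vector $u$ and choose $y\in K$ with $u^\top y=h_K(u)$. Put $g'=g+y/\alpha+u$. Let $\Delta x$ and $\Delta\nu$ be the increments of $x$ and $\nu$ from $g$ to $g'$. Their sum is $ty/\alpha+tu$, so
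$$(\Delta x-ty/\alpha)^\top(\Delta\nu-tu)=-|\Delta x-ty/\alpha|^2\le0 .$$
The optimality conditions of the two projections give $\Delta x^\top\Delta\nu\ge0$. Expanding the product and using (15), we get
$$h_K(u)\le\frac t4\big(|g|^2+|g'|^2\big)+\frac\alpha t\big(|u^\top x(g)|+|u^\top x(g')|\big). \tag{16}$$

Let $\delta_0=10^{-3}$, and choose $s(u)\ge0$ with
$$\mathbb P\big(|u^\top x(g)|>s(u)\big)\le\delta_0\le\mathbb P\big(|u^\top x(g)|\ge s(u)\big).$$
The shift $g'-g$ has length at most $2$, so the likelihood ratio of $g'$ to $g$ has second moment at most $e^4$. Hence $\mathbb P(|u^\top x(g')|>s(u))\le e^2\sqrt{\delta_0}<1/4$. Also $\mathbb P(|g|^2>4d)\le1/4$. Some value of $g$ avoids all three exceptional events, and for this value (16) gives
$$h_K(u)\le\sqrt{\alpha d}\,\big(5+2s(u)\big). \tag{17}$$

We conclude with the small-ball argument of [14]. Over a class of sets of VC dimension $v$, empirical frequencies from $J$ independent points differ from probabilities by at most $C\sqrt{(v+d)/J}$, with probability at least $1-e^{-d}$. This is the VC bound [18, Section 8.3] combined with the bounded differences inequality. The sets $\{x:|u^\top x|\ge s\}$ have $v\le Cd$. So for $J\ge Cd$, with this probability, the matrix $Y=J^{-1}\sum_jx_jx_j^\top$ satisfies
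$$u^\top Yu\ge\delta_0s(u)^2/2\qquad\text{for all unit }u.$$

By (17), the new matrix $M'=(I+Y)/2$ satisfies $K\subseteq C_3\sqrt{\alpha d}\,\mathcal E(M')$. Moreover, $u^\top M'u\le h_K(u)^2$, so $\mathcal E(M')\subseteq K$. Thus (7) preserves the rounding property. Each step replaces $\alpha/(C_3^2d)$ by its square root, and after $\lceil\log_2\log\kappa\rceil$ steps we have $\alpha\le eC_3^2d$. ∎

## B The algorithm

**Algorithm 1: distant probes**

1. Set $M=I$.
2. For $i=1,\dots,k$, repeat the following $T_i$ times.
   - Draw $z_1,\dots,z_J\sim\mathcal N(0,M^{-1})$ and compute all $x_j=\beta(z_j)$.
   - For $j=1,\dots,J$: if $|x_j|_M>\Lambda_i$, set $M\leftarrow M+x_jx_j^\top$.
3. Return $M$ and the number $n$ of updates.

**Algorithm 2: adapted norm**

1. Set $M=I$ and $\alpha=\kappa$.
2. Repeat the following $\lceil\log_2\log\kappa\rceil$ times.
   - Draw $z_1,\dots,z_J\sim\mathcal N(0,(\alpha/d)M)$ and compute all $x_j=\operatorname*{arg\,min}_{x\in K}|z_j-x|_M$.
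   - Apply (7).
3. Return $\mathcal E(M)$.

**Choice of parameters.** Both procedures need an upper bound $\kappa$. Algorithm 1 also needs $m$ and, for the set (4), the noise bound $\varrho$ that fixes the scale. The absolute constants have not been optimized.

**Complexity.** An iteration costs $J$ independent convex projections and $O(Jd^2+d^3)$ further arithmetic operations. The theorems count batches of projections and make no claim about the parallel depth of this arithmetic.
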